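\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{remark}{\it Remark}[section]
\newtheorem{definition}{\it Definition}[section]
\newtheorem{proposition}{\it Proposition}[section]
\newtheorem{theorem}{\it Theorem}[section]
\newtheorem{lemma}{\it Lemma}[section]

\newcommand{\tra}[1]{\,{\vphantom{#1}}^{\textsc{t}}\!{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\title{Convergence of the solutions of discrete Euler-Lagrange equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ryckelynck and Smoch have determined the discretization operators for which the discrete Euler-Lagrange equations of quadratic lagrangians tend to the classical equations. We determine those for which the solutions converge. The criterion bears on the roots of one polynomial. It is necessary for the free fall alone, and it is sufficient for all regular lagrangians, quadratic or not, away from resonances which we describe. We also characterize the operators which create no spurious resonance, and those which solve the Dirichlet problem of quadratic lagrangians.
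\end{abstract}

\maketitle

\section{Introduction}

There are two usual ways to discretize the principle of least action. In the theory of variational integrators, the action is approximated on each time slice by a function of two consecutive positions, and the convergence of the trajectories is well understood, see \cite{MW}. In the approach of J.~Cresson \cite{Cre}, the velocity is replaced with a scale derivative. P.~Ryckelynck and L.~Smoch \cite{RS1} have extended this second approach to all the operators
\begin{equation}
\Box_{\pm\eps}\bx(t)=\frac1\eps\sum_{\ell=-N}^N\gamma_\ell\,\bx(t\pm\ell\eps),\qquad t\in[a,b],
\label{box}
\end{equation}
where $\gamma_\ell\in\mathbb{C}$ and the samples falling outside $[a,b]$ are replaced with $0$. Their equations of motion are
\begin{equation}
\nabla_{\bx}\mathcal{L}(t,\bx,\Box_\eps\bx)+\Box_{-\eps}\nabla_{\dot\bx}\mathcal{L}(t,\bx,\Box_\eps\bx)=0,\qquad t\in[a,b].
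\label{del}
\end{equation}
Their main result \cite[Theorem 6.1]{RS1} states that the left hand side of (\ref{del}) tends to the classical Euler-Lagrange expression, for every quadratic lagrangian and every fixed $\mathcal{C}^2$ curve, if and only if $\sum\gamma_\ell=0$ and $\sum\ell\gamma_\ell=1$. It gives no information on the solutions of (\ref{del}). These are studied in \cite{RS2} by a shooting method. Convergence is examined there for stationary lagrangians and particular operators with $N=1$, and it is only conditional, even for the harmonic oscillator. For general $N$, it is shown in \cite{RS3} that the frequencies of stationary quadratic systems converge, while the question of the amplitudes is left open \cite[Remark 4.1]{RS3}.

Our first aim is to pass from the equations to their solutions, and from quadratic lagrangians to nonlinear ones. We prove that the solutions converge, for all regular lagrangians and all short intervals, if and only if the two conditions of \cite{RS1} hold and the polynomial $\sum\gamma_\ell z^{N+\ell}$ has the following properties: \emph{its roots of modulus one are simple, and it has exactly $N$ roots either in the open or in the closed unit disc}. We identify the limit and give the optimal rate. A second aim is to deal with long intervals. The same result holds there, except at some resonances, and we find all the operators which have no other resonance than the classical one. A third aim is the Dirichlet problem for quadratic lagrangians. The limit may then be an extremal with wrong boundary values. We compute these values and find all the operators for which they are the right ones.

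Several of our tools come from numerical analysis. Root conditions go back to Dahlquist \cite{Dah}, and to Kreiss \cite{Kre} for boundary value problems, see also \cite{Bey}. Up to the reversal of time, the condition above is the one under which Brugnano and Trigiante \cite{BT} prove the convergence of boundary value methods for initial value problems. Lemma \ref{inverse} is a variant of known estimates for Toeplitz matrices \cite{AB,BG}, and the description of parasitic modes by growth parameters is classical \cite[Chapter XV]{HLW}. Inconsistent end values of adjoint multistep schemes are discussed in \cite{BMWB}, and a $\Gamma$-convergence theorem for convex energies, a special family of stencils and zero boundary values is proved in \cite{BCS}. What is specific to (\ref{del}) is that an operator is coupled with its transpose, and that no accurate starting or ending value is supplied. To our knowledge, the three characterizations obtained here (Theorems \ref{uncond}, \ref{dirchar} and \ref{main}) and the boundary values of Theorem \ref{dirlimit} are new.

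Section 2 introduces anchored operators and regular lagrangians. In Section 3, we invert the anchored operators and show that no other operator integrates the constant function correctly. In Section 4, we construct solutions of (\ref{del}) near a classical extremal and study the resonances. Section 5 deals with Dirichlet conditions. Section 6 contains the main theorem.

As in \cite{RS1}, we write D.E.L. for (\ref{del}) and C.E.L. for the classical equations.

\section{Notation and framework}

The operators (\ref{box}), with $N\geq1$ and $\gamma_\ell$ independent of $\eps$, form the space $\mathcal{O}_{N,\eps}$. To each of them we attach
\[
g(z)=\sum_{\ell=-N}^N\gamma_\ell z^\ell,\qquad G(z)=z^Ng(z).
\]
The subspace $\tilde{\mathcal{O}}_{N,\eps}$ characterized in \cite{RS1} is given by $g(1)=0$ and $g'(1)=1$.

Let $g\neq0$. We denote by $N-m_a$ and $N+m_b$ the numbers of roots of $G$ in the open and in the closed unit disc, counted with multiplicities. Thus $G$ has $m=m_a+m_b$ roots of modulus one. We denote their set by $Z$ and we put $\mu_\zeta=\zeta g'(\zeta)$ for $\zeta\in Z$. If $\Pi$ is a nonzero polynomial, $\Pi_-$ stands for its monic factor which gathers the roots lying in the open unit disc.

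\begin{definition}
An operator $\Box_\eps\in\tilde{\mathcal{O}}_{N,\eps}$ whose roots $\zeta\in Z$ are simple is anchored at $a$ if $m_b=0$, and anchored at $b$ if $m_a=0$. It is anchored if one of these two cases occurs, and simply anchored if moreover $Z=\{1\}$.
\end{definition}

A grid is a set $(t_0+\eps\mathbb{Z})\cap[a,b]=\{t_1<\dots<t_n\}$. We write $\bx_k=\bx(t_k)$ if $1\leq k\leq n$ and $\bx_k=0$ otherwise, and we use the shift $(S\bx)_k=\bx_{k+1}$ and the norms
\[
\|\bx\|_\infty=\max_k|\bx_k|,\qquad\|\bx\|_1=\eps\sum_k|\bx_k|.
\]
On a grid, $\eps\Box_\eps$ acts as the Toeplitz matrix $T_n=(\gamma_{l-k})_{1\leq k,l\leq n}$ and $\eps\Box_{-\eps}$ as its transpose. A solution of D.E.L. is any function satisfying (\ref{del}) at every point of $[a,b]$. Equivalently, its restriction to each grid is a critical point of the discrete action
\begin{equation}
\eps\sum_{k=1}^n\mathcal{L}(t_k,\bx_k,(\Box_\eps\bx)_k).
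\label{action}
\end{equation}
The constants $C$, and those implied by $O(\cdot)$, never depend on $\eps$, on the grid or on the indices.

\begin{definition}
Let $\mathbb{K}=\mathbb{R}$ or $\mathbb{C}$ contain the $\gamma_\ell$. A lagrangian $\mathcal{L}:[a,b]\times\mathbb{K}^{2d}\to\mathbb{K}$ is regular if its $\mathbb{K}$-derivatives of order at most $2$ w.r.t. $(\bx,\dot\bx)$ exist and are continuous, if $\nabla^2_{\dot\bx}\mathcal{L}$ is invertible, and if $\bv\mapsto\nabla_{\dot\bx}\mathcal{L}(t,\bx,\bv)$ is a bijection of $\mathbb{K}^d$ for all $(t,\bx)$.
\end{definition}

For real operators, this covers all Tonelli lagrangians. Let $\by=(\bx,\bp)$, let $F^1(t,\by)$ be the velocity associated to the momentum $\bp=\nabla_{\dot\bx}\mathcal{L}$, and let $F^2=-\nabla_{\bx}\mathcal{L}(t,\bx,F^1)$. By the implicit function theorem, $F=(F^1,F^2)$ and $D_{\by}F$ are continuous. C.E.L. and D.E.L. read respectively
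\begin{equation}
(\dot\bx,-\dot\bp)=F(t,\by)\qquad\mbox{and}\qquad(\Box_\eps\bx,\Box_{-\eps}\bp)=F(t,\by).
\label{ham}
\end{equation}
By a quadratic lagrangian we mean
\[
\mathcal{L}=\frac12\tra{\dot\bx}P\dot\bx+\frac12\tra{\bx}Q\bx+\tra{\bx}R\dot\bx+\tra{J_1}\dot\bx+\tra{J_2}\bx+J_3
\]
with real continuous coefficients, $P(t)$ symmetric and invertible, $Q(t)$ symmetric and $R(t)$ skew-symmetric. It is regular over $\mathbb{C}$, and $F(t,\by)=M(t)\by+\bff(t)$ with
\begin{equation}
M=\begin{pmatrix}P^{-1}R&P^{-1}\\-Q-RP^{-1}R&-RP^{-1}\end{pmatrix},\qquad
\bff=\begin{pmatrix}-P^{-1}J_1\\RP^{-1}J_1-J_2\end{pmatrix}.
\label{Mf}
\end{equation}

\begin{definition}
Functions $\bx^\eps$, defined on $[a,b]$ or on grids, converge to $\bx$ if $\bx^\eps-\bx$ tends to $0$ with $\eps$, uniformly on each compact subset of $]a,b[$. They converge with their velocities if moreover $\Box_\eps\bx^\eps$ converges to $\dot\bx$.
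\end{definition}

For a continuous function $\bff$, we set $\eta_{\bff}=\eps+\sup_{|t-s|\leq\eps}|\bff(t)-\bff(s)|$. If $|\zeta|=1$, then
\begin{equation}
\eps\sum_{l\leq k}\zeta^l\bff(t_l)=\delta_{\zeta,1}\int_a^{t_k}\bff(t)dt+O(\eta_{\bff}),
\label{riemann}
\end{equation}
and similarly for the sums over $l\geq k$. This is a Riemann sum when $\zeta=1$, and otherwise it suffices to multiply by $1-\zeta$ and to sum by parts.

\begin{remark}\rm
The reflected operator, with symbol $-g(1/z)$, maps $\bx(a+b-t)$ to $-(\Box_\eps\bx)(a+b-t)$. So $\bx$ solves D.E.L. if and only if $\bx(a+b-t)$ solves D.E.L. for the reflected operator and the lagrangian $\mathcal{L}(a+b-t,\bx,-\dot\bx)$. Reflection preserves $\tilde{\mathcal{O}}_{N,\eps}$ and exchanges $m_a$ and $m_b$. Hence each statement on operators anchored at $a$ has a counterpart at $b$.
\label{reflection}
\end{remark}

\begin{remark}\rm
Let $\Box_\eps\in\tilde{\mathcal{O}}_{N,\eps}$ satisfy $\Re g(z)>0$ for $|z|=1$, $z\neq1$. On the unit circle, $g(z)/(1-1/z)$ avoids $]-\infty,0]$, so its winding number is zero and $\Box_\eps$ is simply anchored at $a$. Adding $c(2-z-1/z)^N$, $c>0$, to the symbol of the centered difference of order $2N$, we get simply anchored operators of order $2N-1$.
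\end{remark}

\section{Inversion formulas for $\Box_\eps$ operators in $\mathcal{O}_{N,\eps}$}

Let $\Box_\eps$ be anchored at $a$. Separating the $N$ roots $z_j$ of $G$ in the closed unit disc from the other ones, we obtain the Wiener-Hopf factorization
\begin{equation}
g(z)=A(1/z)B(z),\qquad A(w)=A(0)\prod_{j=1}^N(1-z_jw),\qquad B(0)=1,
\label{WH}
\end{equation}
where the polynomial $B$ has degree at most $N$ and no root in the closed disc. We write $1/A(w)=\sum\sigma_jw^j$ and $1/B(z)=\sum\tau_jz^j$, with $\sigma_j=\tau_j=0$ for $j<0$. We fix $\theta\in\,]0,1[$ greater than $\min(|z|,1/|z|)$ for all nonzero roots $z\notin Z$ of $G$. Since $(1-\zeta/z)/A(1/z)$ tends to $B(\zeta)/\mu_\zeta$ as $z\to\zeta\in Z$, partial fractions give
\begin{equation}
\tau_j=O(\theta^j),\qquad\sigma_j=\sum_{\zeta\in Z}\frac{B(\zeta)}{\mu_\zeta}\zeta^j+O(\theta^j)\qquad(j\geq0).
\label{sigma}
\end{equation}

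\begin{lemma}
If $\Box_\eps$ is anchored at $a$ and $n$ is large, $T_n$ is invertible. The entries of its inverse are bounded and satisfy
\begin{equation}
\Gamma_{kl}=\sum_{j=0}^{l-1}\sigma_{k-l+j}\tau_j+O(\theta^{n-k}).
\label{green}
\end{equation}
Moreover, $\|\Box_{\pm\eps}^{-1}\bff\|_\infty\leq C\|\bff\|_1$ for all grid functions $\bff$, and
\begin{equation}
\begin{aligned}
(\Box_\eps^{-1}\bff)_k&=\sum_{\zeta\in Z}\frac{\zeta^k}{\mu_\zeta}\,\eps\sum_{l\leq k}\zeta^{-l}\bff_l+O(\eps+\theta^{n-k})\|\bff\|_\infty,\\
(\Box_{-\eps}^{-1}\bff)_k&=\sum_{\zeta\in Z^{-1}}\frac{\zeta^k}{\mu_{1/\zeta}}\,\eps\sum_{l\geq k}\zeta^{-l}\bff_l+O(\eps+\theta^{k})\|\bff\|_\infty.
\end{aligned}
\label{primitive}
\end{equation}
\label{inverse}
\end{lemma}

\begin{proof}
For $1\leq l\leq n$ and $k\in\mathbb{Z}$, let $W_{kl}=\sum_{j\geq1}\sigma_{k-j}\tau_{l-j}$, which is the sum in (\ref{green}). It is bounded by (\ref{sigma}) and vanishes for $k\leq0$. We let $S$ act on the index $k$. For $k\geq1$ we have $(A(S^{-1})W)_{kl}=\tau_{l-k}$, hence $(g(S)W)_{kl}=\delta_{k,l}$.

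We set $h_{kl}=W_{kl}$ for $n<k\leq n+N$, and we define $h_{kl}$ for $k\leq n$ by the backward recurrence $(B(S)h)_{kl}=0$. Then $h_{kl}=O(\theta^{n-k})$ and $(g(S)h)_{kl}=0$ for $k\leq n$. The difference $W_{kl}-h_{kl}$ vanishes for $n<k\leq n+N$ and is $O(\theta^n)$ for $k\leq0$. Therefore the $n\times n$ matrix $V=(W_{kl}-h_{kl})$ satisfies $T_nV=I+E$, where $E$ has entries $O(\theta^n)$ and at most $N$ nonzero rows. The norm of $E$ on $\ell^1$ is $O(\theta^n)$ and $V$ has bounded entries. So $T_n^{-1}=V(I+E)^{-1}$ exists and differs from $V$ by $O(\theta^n)$ entrywise. This gives (\ref{green}) and the bound on $\Box_{\pm\eps}^{-1}$.

Finally, (\ref{sigma}) and $B(\zeta)\sum_{j<l}\tau_j\zeta^j=1+O(\theta^l)$ yield
\[
\Gamma_{kl}=\mathbf{1}_{k\geq l}\sum_{\zeta\in Z}\frac{\zeta^{k-l}}{\mu_\zeta}+O(\theta^{|k-l|}+\theta^l+\theta^{n-k}).
\]
We insert this in $\eps\sum_l\Gamma_{kl}\bff_l$ and $\eps\sum_l\Gamma_{lk}\bff_l$ to get (\ref{primitive}).
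\end{proof}

By (\ref{primitive}) and (\ref{riemann}), $\Box_\eps^{-1}1$ converges to $t-a$. The converse needs two lemmas. Until the end of the section, $\Box_\eps\in\mathcal{O}_{N,\eps}$ is arbitrary and the scalar functions $x^\eps$ are defined on a sequence of grids with $\eps\to0$.

\begin{lemma}
If $x^\eps$ converges to $x\in\mathcal{C}^1$ and $\Box_\eps x^\eps$ to $f\in\mathcal{C}^0$, then $g(1)x=0$. If moreover $g(1)=0$, then $g'(1)\dot x=f$.
\label{weak}
\end{lemma}

\begin{proof}
Let $\psi$ be smooth with compact support in $]a,b[$. We have
\[
\eps\sum_k\psi_k(\Box_\eps x^\eps)_k=\eps\sum_kx^\eps_k(\Box_{-\eps}\psi)_k,\qquad\Box_{-\eps}\psi=\frac{g(1)}{\eps}\psi-g'(1)\dot\psi+O(\eps).
\]
Multiplying by $\eps$ and passing to the limit, we get $g(1)\int x\psi=0$. If $g(1)=0$, passing directly to the limit gives $\int f\psi=-g'(1)\int x\dot\psi$.
\end{proof}

The next lemma carries the convergence from the interior to the endpoint $a$, where no bound is assumed.

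\begin{lemma}
Let $\Pi\neq0$ be a polynomial and $k_0\in\mathbb{Z}$. Suppose that $x^\eps$ converges to an affine function $\phi$, and that $(\Pi(S)x^\eps)_k$ does not depend on $k$ for $k_0\leq k\leq3n/4$. In this range we have
\begin{equation}
(\Pi_-(S)x^\eps)_k=\sum_zq_z(k)z^k,
\label{exppol}
\end{equation}
where $z$ runs over the roots of $(z-1)\Pi(z)$ with $|z|\geq1$, and the polynomial $q_z$ has degree less than the multiplicity of $z$. If $z\neq1$, the coefficient of $k^j$ in $q_z$ is $o(\eps^j|z|^{-n/3})$. For each fixed $k\geq k_0$, (\ref{exppol}) tends to $\Pi_-(1)\phi(a)$.
\label{endpoint}
\end{lemma}

\begin{proof}
The sequence $\xi=\Pi_-(S)x^\eps$ satisfies the homogeneous recurrence with characteristic polynomial $(z-1)\Pi/\Pi_-$, whose roots are nonzero. This gives (\ref{exppol}). If $z\neq1$, the Chinese remainder theorem provides a fixed polynomial $E_z$ such that $E_z(1)=0$ and $(E_z(S)\xi)_k=q_z(k)z^k$ for $n/3\leq k\leq2n/3$. Now $E_z(S)\xi$ converges to $E_z(1)\Pi_-(1)\phi=0$. Hence, uniformly for these $k$,
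\[
q_z(k)=o(|z|^{-n/3})\quad(z\neq1),\qquad q_1(k)-\Pi_-(1)\phi(a+k\eps)=o(1).
\]
By Lagrange interpolation, if a polynomial of bounded degree has modulus at most $\eta$ on the integers of $[n/3,2n/3]$, its coefficient of degree $j$ is $O(\eta n^{-j})$. Both assertions follow.
\end{proof}

\begin{theorem}
Suppose that, on some sequence of grids with $\eps\to0$, the equation $\Box_\eps x^\eps=1$ has solutions converging to $\phi(t)=t+c$, $c\in\mathbb{C}$. Then $\Box_\eps$ is anchored.
\label{necessity}
\end{theorem}

\begin{proof}
Lemma \ref{weak} shows that $\Box_\eps\in\tilde{\mathcal{O}}_{N,\eps}$, so $1$ is a simple root of $G$. We have $(G(S)x^\eps)_k=\eps$ for $1-N\leq k\leq n-N$, and Lemma \ref{endpoint} applies with $\Pi=G$ and $k_0=1-N$. Since $G_-$ has degree $N-m_a$, the sequence $\xi=G_-(S)x^\eps$ satisfies
\begin{equation}
\xi_k=0\quad\mbox{for }k\leq m_a-N.
\label{vanish}
\end{equation}
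If $m_a\geq1$, we take $k=1-N$ and obtain $\phi(a)=0$. By reflection, applied to $-x^\eps$, the inequality $m_b\geq1$ implies $\phi(b)=0$. As $\phi(a)\neq\phi(b)$, one of $m_a,m_b$ is nonpositive. By reflection again we may assume that $m_b\leq0$, that is $m_a\geq m$.

Let us write $G=G_-G_0G_+$, where $G_0$ is monic of degree $m$ and gathers the roots of modulus one. Let $\eps\psi^\eps_k$ be the sum of the terms of (\ref{exppol}) with $|z|=1$. The other terms are annihilated by $G_+(S)$, and they are exponentially small in $n$ for fixed $k$. The sequence $G_0(S)\psi^\eps$ is constant, and $G_+(S)$ maps it to $1$. Using (\ref{vanish}), we get
\[
G_0(S)\psi^\eps=\frac1{G_+(1)},\qquad\psi^\eps_k\to0\quad\mbox{for }1-N\leq k\leq m_a-N.
\]
If $m_a>m$, the recurrence at $k=1-N$ gives $0=1/G_+(1)$ in the limit, which is absurd. So $m_a=m$ and $m_b=0$.

The $m$ initial values of $\psi^\eps$ tend to $0$. Hence $\psi^\eps$ tends, in the finite dimensional space of solutions of the recurrence, to the solution $\psi$ with zero initial values. Its generating function is
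\[
\sum_{j\geq0}\psi_{1-N+j}\,z^{-j-1}=\frac1{G_+(1)(z-1)G_0(z)}.
\]
If $\zeta\in Z\setminus\{1\}$ has multiplicity $r$, this function has a pole of order $r$ at $\zeta$, so the coefficient of $k^{r-1}\zeta^k$ in $\psi$ is nonzero. In $\psi^\eps$, this coefficient is $o(\eps^{r-2})$ by Lemma \ref{endpoint}. Therefore $r=1$, and $\Box_\eps$ is anchored.
\end{proof}

\section{Critical points of discrete actions near a classical extremal}

Throughout this section, $\Box_\eps$ is anchored at $a$. With $K=\mathrm{diag}(\Box_\eps^{-1},\Box_{-\eps}^{-1})$, D.E.L. becomes $\by=KF(\cdot,\by)$, and Lemma \ref{inverse} gives
\begin{equation}
\|K\bff\|_\infty\leq C\|\bff\|_1.
\label{smoothing}
\end{equation}
In view of (\ref{primitive}), the boundary conditions to be expected in the limit are
\begin{equation}
\bx(a)=0,\qquad\bp(b)=0.
\label{bc}
\end{equation}
The position may oscillate like $\zeta^k$ for $\zeta\in Z$, and the momentum for $\zeta\in Z^{-1}$. These oscillations interact when $\zeta$ belongs to both sets.

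\begin{definition}
A continuous $2d\times2d$ matrix $M(t)$ is non-resonant if, for each $\zeta\in Z\cap Z^{-1}$, the only complex solution of
\begin{equation}
\begin{pmatrix}\mu_\zeta\dot\bu\\-\mu_{1/\zeta}\dot\bv\end{pmatrix}=M\begin{pmatrix}\bu\\\bv\end{pmatrix},\qquad\bu(a)=0,\quad\bv(b)=0
\label{jacobi}
\end{equation}
is zero.
\end{definition}

Since $\mu_1=1$, the case $\zeta=1$ is the Jacobi equation with the conditions (\ref{bc}). It is the only case when $\Box_\eps$ is simply anchored.

\begin{lemma}
If $M$ is non-resonant, then $\|\by\|_\infty\leq C\|\by-KM\by\|_\infty$ on all grids, for $\eps$ small enough.
\label{stability}
\end{lemma}

\begin{proof}
Otherwise there are grids with $\eps\to0$ and functions $\by$ such that $\|\by\|_\infty=1$ and $\|\by-KM\by\|_\infty\to0$. Let $M\by=(\bff^1,\bff^2)$. For $\zeta\in Z\cup Z^{-1}$ we set
\begin{equation}
\bu^\eps_\zeta(t_k)=\frac\eps{\mu_\zeta}\sum_{l\leq k}\zeta^{-l}\bff^1_l,\qquad
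\bv^\eps_\zeta(t_k)=\frac\eps{\mu_{1/\zeta}}\sum_{l\geq k}\zeta^{-l}\bff^2_l,
\label{amplitudes}
\end{equation}
with the convention that $\bu^\eps_\zeta=0$ if $\zeta\notin Z$ and $\bv^\eps_\zeta=0$ if $\zeta\notin Z^{-1}$. These functions are bounded and have increments $O(\eps)$. By Ascoli's theorem, they tend uniformly along a subsequence to continuous functions $\bu_\zeta,\bv_\zeta$ on $[a,b]$. By (\ref{primitive}),
\[
\eps\sum_k\Big|\by_k-\sum_\zeta\zeta^k(\bu_\zeta,\bv_\zeta)(t_k)\Big|\to0.
\]
We insert this expansion in (\ref{amplitudes}) and use (\ref{riemann}). We find that $(\bu_\zeta,\bv_\zeta)$ satisfies the first row of (\ref{jacobi}) and $\bu_\zeta(a)=0$ if $\zeta\in Z$, and the second row and $\bv_\zeta(b)=0$ if $\zeta\in Z^{-1}$.

If $\zeta$ lies in both sets, the pair vanishes by assumption. If not, one of the two functions is zero by convention, and the other one solves a homogeneous linear Cauchy problem with zero data, so it vanishes too. Hence $\|\by\|_1\to0$, and $\|KM\by\|_\infty\to0$ by (\ref{smoothing}). This contradicts $\|\by\|_\infty=1$.
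\end{proof}

\begin{theorem}
Let $\mathcal{L}$ be regular and let $\by=(\bx,\bp)$ solve C.E.L. and (\ref{bc}). Suppose that $M(t)=D_{\by}F(t,\by(t))$ is non-resonant. For $\eps$ small enough, D.E.L. has a solution $\bx^\eps$, with momentum $\bp^\eps$, such that for all $t\in[a,b]$
\begin{equation}
|\bx^\eps(t)-\bx(t)|\leq C\big(\eta+\theta^{(b-t)/\eps}\big),\qquad|\bp^\eps(t)-\bp(t)|\leq C\big(\eta+\theta^{(t-a)/\eps}\big),
\label{rate}
\end{equation}
where $\eta=\eta_{\dot\by}$. In particular, $\bx^\eps$ converges with its velocity to $\bx$. If $\mathcal{L}$ is quadratic, D.E.L. has no other solution.
\label{existence}
\end{theorem}

\begin{proof}
We work on each grid separately and omit the variable $t$ in $F$. Let $\by^0=KF(\by)=K(\dot\bx,-\dot\bp)$. By (\ref{primitive}), (\ref{riemann}) and (\ref{bc}), the components of $\by^0$ satisfy (\ref{rate}). So $\by^0$ is bounded and $\|\by^0-\by\|_1=O(\eta)$. By Lemma \ref{stability}, $I-KM$ has a uniformly bounded inverse, and the solutions of D.E.L. are the fixed points of
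\[
\Psi(\bz)=(I-KM)^{-1}K\big(F(\bz)-M\bz\big).
\]
From (\ref{smoothing}) we get, for the norm $\|\cdot\|_\infty$ and the associated operator norm,
\begin{gather*}
\|\Psi(\by^0)-\by^0\|_\infty\leq C\|F(\by^0)-F(\by)\|_1=O(\eta),\\
\|D\Psi(\bz)\|\leq C\|D_{\by}F(\bz)-D_{\by}F(\by)\|_1.
\end{gather*}
If $\|\bz-\by^0\|_\infty\leq r\leq1$, the values of $\bz$ stay in a fixed compact set and $\|\bz-\by\|_1\leq C(r+\eta)$. Since $D_{\by}F$ is bounded and uniformly continuous on compact sets, we may fix $r$ so that $\|D\Psi\|\leq1/2$ on this ball for all small $\eps$. Then $\Psi$ is a contraction of the ball, and its fixed point lies within $O(\eta)$ of $\by^0$. This proves (\ref{rate}). The velocities converge because $\Box_\eps\bx^\eps=F^1(\bx^\eps,\bp^\eps)$. If $\mathcal{L}$ is quadratic, $\Psi$ is constant, whence the uniqueness.
\end{proof}

\begin{remark}\rm
If $\mathcal{L}$ is $\mathcal{C}^2$ in all its variables, then $\eta=O(\eps)$. This rate is optimal for every anchored operator, whatever its order. Indeed, for $\mathcal{L}=\frac12\dot x^2-\dot x$, the value of $x^\eps=\Box_\eps^{-1}1$ at $t_k$ depends only on $\eps$, $k$ and $n$. So each period of length $\eps$ contains an interval of length $\eps/2$ on which $x^\eps$ is constant, whereas the limit is $t-a$.
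\end{remark}

For quadratic lagrangians, non-resonance is also necessary.

\begin{proposition}
Let $P,Q,R$ be given. The matrix $M$ of (\ref{Mf}) is non-resonant if and only if, for all $J_1,J_2$, D.E.L. has a unique solution for small $\eps$ and this solution converges to a solution of C.E.L.
\label{sharp}
\end{proposition}

\begin{proof}
If $M$ is non-resonant, the linear problem C.E.L., (\ref{bc}) has a unique solution and Theorem \ref{existence} applies. Conversely, suppose that D.E.L. is uniquely solvable for small $\eps$ and that (\ref{jacobi}) has a solution $(\bu,\bv)\neq0$ for some $\zeta$. Since the upper right block of $M$ is invertible, $\bu$ does not vanish identically on some compact interval $I\subset\,]a,b[$. On a sequence of grids with $\eps\to0$, we set
\[
\by_k=\zeta^k(\bu,\bv)(t_k),\qquad\by'=KM\by,\qquad\by''=KM\by'.
\]
By (\ref{primitive}) and (\ref{riemann}), $\by'_k-\by_k=o(1)+O(\theta^k+\theta^{n-k})$. Hence $\|\by''-\by'\|_\infty\to0$ by (\ref{smoothing}). Now $\by''=K(M\by''+\bff)$ with $\bff=M(\by'-\by'')$. We interpolate $\bff$ and solve (\ref{Mf}) for $J_1,J_2$. Then $\by''$ solves D.E.L. on the grid for complex continuous data $J_1,J_2$ tending uniformly to $0$, while its position does not tend to $0$ uniformly on $I$. So the norms of the bounded linear maps sending $(J_1,J_2)$ to the values of $\bx^\eps$ at the grid points in $I$ tend to infinity. By the Banach-Steinhaus theorem, $\bx^\eps$ is unbounded on $I$ for some fixed continuous $J_1,J_2$, and thus for their real or their imaginary parts.
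\end{proof}

We can now find the operators which converge as soon as the classical problem is well posed.

\begin{theorem}
For an operator anchored at $a$, the following are equivalent.
\begin{enumerate}
\item[(a)] In every dimension and for every quadratic lagrangian such that C.E.L. and (\ref{bc}) have a unique solution $\bx$, D.E.L. has a unique solution for small $\eps$, which converges to $\bx$.
\item[(b)] $\zeta g'(\zeta)=1$ for all $\zeta\in Z\cap Z^{-1}$.
\end{enumerate}
\label{uncond}
\end{theorem}

\begin{proof}
$(b)\Rightarrow(a)$. All the problems (\ref{jacobi}) coincide with the one for $\zeta=1$, and Theorem \ref{existence} applies.\\
$(a)\Rightarrow(b)$. Suppose that $(\mu,\mu')=(\mu_\zeta,\mu_{1/\zeta})\neq(1,1)$. By Proposition \ref{sharp}, it suffices to build a lagrangian for which (\ref{jacobi}) has a nonzero solution for this $\zeta$ but not for $1$. Let $h_1,h_2,h_3$ be smooth real functions of integral $1$, supported in three disjoint subintervals taken from left to right. With $D=\mathrm{diag}(1,-1)$, $E=\mathrm{diag}(1,0)$ and $\delta\neq0$, we set
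\[
P^{-1}=\begin{pmatrix}\lambda h_1&\delta\\\delta&0\end{pmatrix},\quad
R=\frac{sh_2}\delta\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad
Q=-RP^{-1}R-h_3E.
\]
The matrix (\ref{Mf}) is then
\[
M=\begin{pmatrix}sh_2D&P^{-1}\\h_3E&sh_2D\end{pmatrix},
\]
which makes sense for $\delta=0$ too. Let $\Delta_{\mu,\mu'}(\lambda,s,\delta)$ be the determinant of the map $\bv(a)\mapsto\bv(b)$ defined by the differential system in (\ref{jacobi}) with $\bu(a)=0$. It is an entire function, which vanishes exactly when (\ref{jacobi}) has a nonzero solution. For $\delta=0$ the two coordinates are uncoupled. Integrating across the three supports in turn, we find
\[
\Delta_{\mu,\mu'}(\lambda,s,0)=\Big(e^{-s/\mu'}-\frac{\lambda e^{s/\mu}}{\mu\mu'}\Big)e^{s/\mu'}.
\]
Its only zero is $\lambda=\mu\mu'e^{-s(1/\mu+1/\mu')}$, and it is simple. If this zero were $e^{-2s}$ for all real $s$, we would have $\mu\mu'=1$ and $\mu+\mu'=2$, that is $\mu=\mu'=1$. We fix a real $s$ for which the two numbers differ. The implicit function theorem gives a real $\delta\neq0$ and $\lambda\in\mathbb{C}$ such that $\Delta_{\mu,\mu'}=0$ and $\Delta_{1,1}\neq0$.

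The resulting lagrangian $\mathcal{L}$ may have complex coefficients. Let $\overline{\mathcal{L}}$ have the conjugate ones, so that its determinant $\Delta_{1,1}$ is nonzero as well. The sum of $\mathcal{L}$ evaluated on $\bx'+i\bx''$ and of $\overline{\mathcal{L}}$ evaluated on $\bx'-i\bx''$ is a real quadratic lagrangian in $(\bx',\bx'')\in\mathbb{R}^4$. After a constant linear change of variables, its problems (\ref{jacobi}) split into those of $\mathcal{L}$ and $\overline{\mathcal{L}}$. So it has the required properties.
\end{proof}

\begin{remark}\rm
Property $(b)$ holds for simply anchored operators and for $g(z)=(1-z^{-N})/N$. It fails for $g(z)=\frac14(1-z^{-2})(3-z^{-1})$, which is anchored at $a$ with $\mu_{-1}=2$. For this operator and the oscillator $\frac12\dot x^2-\frac12\omega^2x^2$, the classical resonances are given by $\cos(\omega(b-a))=0$, and spurious ones occur when $\cos(\omega(b-a)/2)=0$.
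\label{spurious}
\end{remark}

\section{Quadratic lagrangians under Dirichlet conditions}

Prescribing $\bx(a)$ and $\bx(b)$ affects only the grids which contain $a$ or $b$. So we take here $\eps=(b-a)/(n-1)$ and the grid with $t_1=a$ and $t_n=b$. The critical points of (\ref{action}) with fixed ends are the solutions of
\begin{equation}
\bx_1=\alpha,\qquad\bx_n=\beta,\qquad\mbox{D.E.L. at }t_2,\dots,t_{n-1}.
\label{dirichlet}
\end{equation}
This problem differs from the shooting procedure of \cite{RS2}, which also uses the equation at $t=a$. We say that a quadratic lagrangian is nondegenerate if C.E.L. has a unique solution for all prescribed values of $\bx(a)$ and $\bx(b)$.

For an operator simply anchored at $a$, we set $\rho=\sum_j\tau_j^2$ with the notation of Section 3. If the $\gamma_\ell$ are real, then $\rho\geq1$.

\begin{theorem}
Let $\Box_\eps$ be simply anchored at $a$ with $\rho\neq0$, and let $\mathcal{L}$ be quadratic and nondegenerate. For large $n$, (\ref{dirichlet}) has a unique solution. It converges with its velocity to the solution $\bx^*$ of C.E.L. such that
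\begin{equation}
\bx^*(a)=A(0)\frac{1+\rho B(1)^2}{2\rho B(1)}\,\alpha,\qquad\bx^*(b)=\frac{\beta}{B(1)}.
\label{kappa}
\end{equation}
\label{dirlimit}
\end{theorem}

The momentum may be of order $1/\eps$ near $a$, and we first remove this singular part. Let $e_1,e_n$ be the indicator functions of $t_1,t_n$. If $\bx$ solves D.E.L. at $t_2,\dots,t_{n-1}$, there are unique $\lambda_a,\lambda_b\in\mathbb{C}^d$ such that
\[
\Box_\eps\bx=F^1(\bx,\bp),\qquad\Box_{-\eps}\bp=F^2(\bx,\bp)+\eps^{-2}e_1\lambda_a+\eps^{-1}e_n\lambda_b.
\]
We set $\hat\by_k=(\bx_k,\bp_k-\eps^{-1}\Gamma_{1k}\lambda_a)$. Applying $K$ and using (\ref{Mf}), we obtain
\begin{equation}
\hat\by=K(M\hat\by+\bff)+(\br^1,\br^2),
\label{hat}
\end{equation}
where
\[
\br^1_k=\sum_l\Gamma_{kl}\Gamma_{1l}P(t_l)^{-1}\lambda_a,\qquad
\br^2_k=\Gamma_{nk}\lambda_b-\sum_l\Gamma_{lk}\Gamma_{1l}(RP^{-1})(t_l)\lambda_a.
\]
We call $\|\hat\by\|_\infty+|\lambda_a|+|\lambda_b|$ the size of the solution. In the next lemma $\rho$ may vanish.

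\begin{lemma}
Let $\Box_\eps$ be simply anchored at $a$. Consider solutions of bounded size, with $n\to\infty$, $M$ fixed and $\bff$ tending uniformly to $\bff^*$. Along a subsequence, they converge with their velocities to a solution $\bx^*$ of C.E.L. with data $\bff^*$, and for some $\bw\in\mathbb{C}^d$
\begin{equation}
\bx_1\to\frac{\rho}{A(0)}\bw,\qquad\bx^*(a)=\frac{1+\rho B(1)^2}{2B(1)}\bw,\qquad\bx_n\to B(1)\bx^*(b).
\label{traces}
\end{equation}
If $\bff^*$, $\bx^*$ and $\bw$ vanish, the sizes tend to $0$ along this subsequence.
\label{layers}
\end{lemma}

\begin{proof}
Since $T_n$ is a Toeplitz matrix, $\Gamma_{nk}=\Gamma_{n+1-k,1}$. So (\ref{green}) and (\ref{sigma}) give
\[
\Gamma_{1l}=\sigma_0\tau_{l-1}+O(\theta^n)=O(\theta^l),\qquad\Gamma_{nk}=B(1)+O(\theta^k+\theta^{n-k}),
\]
with $\sigma_0=1/A(0)$. In particular, $\|(\br^1,\br^2)\|_\infty\leq C(|\lambda_a|+|\lambda_b|)$. We may assume that $\lambda_a,\lambda_b$ have limits $\lambda_a^*,\lambda_b^*$, and we set $\bw=\sigma_0P(a)^{-1}\lambda_a^*$. For fixed $l$, and uniformly for $t_k$ in a compact subset of $]a,b[$, we have $\Gamma_{kl}\to B(1)\sum_{j<l}\tau_j$ and $\Gamma_{lk}\to0$. By dominated convergence, $\br^2$ converges to the constant $B(1)\lambda_b^*$, and $\br^1$ to the constant
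\[
\mathbf{c}=B(1)\sum_{0\leq j\leq j'}\tau_j\tau_{j'}\,\bw=\frac{B(1)}2\Big(\frac1{B(1)^2}+\rho\Big)\bw.
\]
By (\ref{hat}), (\ref{primitive}) and Ascoli's theorem, a subsequence of $\hat\by$ converges to a function $\by^*=(\bx^*,\bp^*)$ continuous on $[a,b]$. As $\hat\by$ is bounded, $\|\hat\by-\by^*\|_1\to0$, and (\ref{hat}) becomes in the limit
\[
\bx^*(t)=\mathbf{c}+\int_a^t(M\by^*+\bff^*)^1,\qquad\bp^*(t)=B(1)\lambda_b^*+\int_t^b(M\by^*+\bff^*)^2.
\]
So $\bx^*$ solves C.E.L. and has the stated value at $a$. The velocities converge because the term removed from $\bp_k$ is $O(\theta^k/\eps)$. At $k=1$, (\ref{hat}) gives
\[
\bx_1=O(\eps)+\sum_l\Gamma_{1l}^2P(t_l)^{-1}\lambda_a\longrightarrow\sigma_0\rho\,\bw.
\]

Let us turn to $\bx_n$. We write $A(w)=(1-w)A_1(w)$. The polynomial $A_1$ has no root in the closed unit disc, and $A_1(1)B(1)=g'(1)=1$. The finitely supported sequence $\bz=A_1(S^{-1})B(S)\bx$ is uniformly bounded and converges to $\bx^*$. For $n/2\leq k\leq n$ we have $\bz_k-\bz_{k-1}=\eps(\Box_\eps\bx)_k=O(\eps)$. Hence $\bz_{n-j}\to\bx^*(b)$ for each fixed $j\geq0$. The coefficients $\sigma'_j$ of $1/A_1$ are summable, so
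\[
\bx_n=(B(S)\bx)_n=\sum_{j\geq0}\sigma'_j\bz_{n-j}\longrightarrow\frac{\bx^*(b)}{A_1(1)}=B(1)\bx^*(b).
\]

Lastly, if $\bff^*$, $\bx^*$ and $\bw$ vanish, then $\bp^*=0$ and $\lambda_a^*=\lambda_b^*=0$. Thus $\|\hat\by\|_1\to0$, and $\|\hat\by\|_\infty\to0$ by (\ref{hat}) and (\ref{smoothing}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{dirlimit}]
We claim that, for large $n$, the size of any solution of (\ref{dirichlet}) is at most $C(|\alpha|+|\beta|+\sup|\bff|)$. If not, there is by linearity a sequence of solutions of size $1$ whose data $\alpha,\beta,\bff$ tend to $0$. Since $\rho\neq0$, (\ref{traces}) gives $\bw=0$ and $\bx^*(a)=\bx^*(b)=0$. Then $\bx^*=0$ by nondegeneracy, which contradicts the last assertion of Lemma \ref{layers}.

So the square linear system (\ref{dirichlet}) is uniquely solvable, and its solutions have bounded size. By Lemma \ref{layers}, each subsequence has a further subsequence converging with its velocity to a solution of C.E.L. which satisfies (\ref{kappa}). This solution is unique, so the whole sequence converges.
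\end{proof}

\begin{theorem}
For $\Box_\eps\in\mathcal{O}_{N,\eps}$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every nondegenerate quadratic lagrangian and all $\alpha,\beta$, (\ref{dirichlet}) has a unique solution for large $n$, which converges with its velocity to the solution of C.E.L. with boundary values $\alpha,\beta$.
\item[(b)] For $\mathcal{L}=\frac12\dot x^2$, $d=1$, and for one pair of distinct nonzero numbers $\alpha,\beta$, (\ref{dirichlet}) has solutions for infinitely many $n$, which converge with their velocities to the affine function with boundary values $\alpha,\beta$.
\item[(c)] Up to reflection, $\Box_\eps$ is simply anchored at $a$ and satisfies
\[
B(1)=1,\qquad A(0)(1+\rho)=2\rho.
\]
\end{enumerate}
\label{dirchar}
\end{theorem}

\begin{proof}
$(c)\Rightarrow(a)$. Since $A(0)\neq0$, we have $\rho\neq0$, and both factors in (\ref{kappa}) are equal to $1$.\\
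$(a)\Rightarrow(b)$ is clear.\\
$(b)\Rightarrow(c)$. By Lemma \ref{weak}, $\Box_\eps\in\tilde{\mathcal{O}}_{N,\eps}$. Let $H(z)=z^Ng(1/z)$, so that $H_-$ has degree $N-m_b$. The momentum $p=\Box_\eps x$ converges to a nonzero constant and satisfies $(H(S)p)_k=0$ for $2-N\leq k\leq n-1-N$. By Lemma \ref{endpoint},
\begin{equation}
(H_-(S)p)_k\mbox{ has a finite nonzero limit for each fixed }k\geq2-N.
\label{plimit}
\end{equation}
This quantity vanishes for $k\leq m_b-N$. Hence $m_b\leq1$, and $m_a\leq1$ by reflection.

Let us exclude the case $m_a=m_b=1$. In this case $H_-$ is monic of degree $N-1$, and (\ref{plimit}) shows by induction on $k$ that each $p_k$ remains bounded as $n\to\infty$. We set $\xi=G_-(S)x-G_-(1)\alpha$. As $G(1)=0$, we have for each fixed $k\geq1-N$
\[
((G/G_-)(S)\xi)_k=(G(S)x)_k=\eps p_{k+N}\to0.
\]
On the other hand, $(H(S)G(S)x)_k=\eps(H(S)p)_{k+N}=0$ for $1-N\leq k\leq3n/4$. Lemma \ref{endpoint} with $\Pi=HG$ gives $(H_-(S)\xi)_k\to0$ for each fixed $k\geq1-N$. The polynomials $G/G_-$ and $H_-$ are coprime, so $\xi_{1-N}\to0$ by B\'ezout's identity. But $G_-$ has degree $N-1$, so $\xi_{1-N}=-G_-(1)\alpha\neq0$, a contradiction.

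Since $m_a+m_b\geq1$, we are left with $(m_a,m_b)=(1,0)$ or $(0,1)$. Up to reflection, $\Box_\eps$ is thus simply anchored at $a$. Suppose that the sizes of the solutions tend to infinity along a subsequence, and divide the solutions by their sizes. In Lemma \ref{layers} we then have $\bx^*=0$ and $\bx_1\to0$. So $\rho\bw=(1+\rho B(1)^2)\bw=0$, whence $\bw=0$, and the last assertion of the lemma is contradicted. The sizes are therefore bounded, and (\ref{traces}) reads
\[
\alpha=\frac\rho{A(0)}\bw=\frac{1+\rho B(1)^2}{2B(1)}\bw,\qquad\beta=B(1)\beta.
\]
As $\alpha\beta\neq0$, this gives $(c)$.
\end{proof}

\begin{remark}\rm
The space $\tilde{\mathcal{O}}_{1,\eps}$ consists of the operators $\Box_\eps^{[r,s]}$ of \cite{RS1} with $r+s=1$, whose symbol is $(1-1/z)(s+rz)$. If $|r|<|s|$, then $A(0)=s$, $B(1)=1/s$ and $\rho=s^2/(s-r)$, and the limit has boundary values $s\alpha$ and $s\beta$. The two Euler operators are thus the only ones with $N=1$ satisfying $(c)$. For the second order backward difference $g(z)=\frac32-2z^{-1}+\frac12z^{-2}$, the limit has boundary values $\frac32\alpha$ and $\beta$.
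\label{three}
\end{remark}

\begin{remark}\rm
For $N=2$, infinitely many operators satisfy $(c)$. We may take $B(z)=1+sz-sz^2$ with $s$ real, $|s|<1/2$, and $A(w)=(1-w)(c+(1-c)w)$ with $c=2\rho/(1+\rho)\in[1,2[$.
\end{remark}

\section{Convergence of the solutions of D.E.L. to the solutions of C.E.L.}

We come to the counterpart of \cite[Theorem 6.1]{RS1} for solutions. When D.E.L. is posed on a subinterval of $[a,b]$, the samples in (\ref{box}) are truncated to this subinterval.

\begin{theorem}
For $\Box_\eps\in\mathcal{O}_{N,\eps}$, the five properties below are equivalent.
\begin{enumerate}
\item[(a)] For every regular lagrangian, on every short enough subinterval, D.E.L. has solutions for small $\eps$ which converge with their velocities to a solution of C.E.L.
\item[(b)] For every quadratic lagrangian, on every short enough subinterval, D.E.L. has a unique solution for small $\eps$, which converges to a solution of C.E.L.
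\item[(c)] For the free fall $\mathcal{L}=\frac12\dot x^2-x$, on one interval and for one sequence $\eps\to0$, D.E.L. has solutions which converge with their velocities to a solution of C.E.L.
\item[(d)] On one interval and for one sequence $\eps\to0$, the equation $\Box_\eps x=1$ has solutions which converge to a solution of $\dot x=1$.
\item[(e)] $\Box_\eps$ is anchored. That is, $\sum\gamma_\ell=0$, $\sum\ell\gamma_\ell=1$, the roots of modulus one of $\sum\gamma_\ell z^{N+\ell}$ are simple, and this polynomial has exactly $N$ roots either in the open or in the closed unit disc.
\end{enumerate}
If $\Box_\eps$ is anchored at $a$, then on the whole of $[a,b]$ every solution of C.E.L. and (\ref{bc}) with non-resonant linearization is a limit of solutions of D.E.L., with the estimates (\ref{rate}). If $\Box_\eps$ is anchored at $b$, the reflected statement holds.
\label{main}
\end{theorem}

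\begin{proof}
The last assertions are Theorem \ref{existence} and Remark \ref{reflection}. We show that $(e)\Rightarrow(a)\Rightarrow(c)\Rightarrow(d)\Rightarrow(e)$ and $(e)\Rightarrow(b)\Rightarrow(d)$.\\
$(e)\Rightarrow(a)$ and $(b)$. We may assume that $\Box_\eps$ is anchored at $a$. Let $C_0$ bound $F$ and $D_{\by}F$ for $t\in[a,b]$ and $|\by|\leq1$. If $C_0(b'-a')$ is small, the map
\[
\by\mapsto\Big(\int_{a'}^tF^1(s,\by(s))ds,\ \int_t^{b'}F^2(s,\by(s))ds\Big)
\]
is a contraction of the closed unit ball of $\mathcal{C}^0([a',b'],\mathbb{K}^{2d})$. Its fixed point solves C.E.L. with $\bx(a')=0$ and $\bp(b')=0$. Along this extremal, any solution of (\ref{jacobi}) on $[a',b']$ satisfies
\[
\sup|(\bu,\bv)|\leq C_0(b'-a')\max_{\zeta\in Z}|\mu_\zeta|^{-1}\sup|(\bu,\bv)|.
\]
So there is no resonance when $b'-a'$ is small, and Theorem \ref{existence} applies.\\
$(a)\Rightarrow(c)$. The free fall is a regular lagrangian.\\
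$(c)\Rightarrow(d)$. Let $[a',b']$ be the interval. The momentum $p^\eps=\Box_\eps x^\eps$ satisfies $\Box_{-\eps}p^\eps=1$, and it converges to a function with derivative $-1$. Hence $t\mapsto p^\eps(a'+b'-t)$ solves $\Box_\eps x=1$ and converges to a function with derivative $1$.\\
$(b)\Rightarrow(d)$. We use the lagrangians $\frac12\dot x^2-t^j\dot x$, $j=0,1$, for which D.E.L. is $\Box_{-\eps}(\Box_\eps x-t^j)=0$. Uniqueness forces $\tra{T_n}T_n$, hence $T_n$, to be invertible, so that $\Box_\eps x^\eps=t^j$. For $j=1$ the limit satisfies $\ddot x=1$, and Lemma \ref{weak} gives $g(1)=0$ and $g'(1)=1$. For $j=0$, the same lemma now shows that the limit satisfies $\dot x=1$.\\
$(d)\Rightarrow(e)$. This is Theorem \ref{necessity}.
\end{proof}

\begin{remark}\rm
These five properties imply the six properties of \cite[Theorem 6.1]{RS1}, and the converse fails for every $N$. Indeed, an operator with $\gamma_{-\ell}=-\gamma_\ell$ is its own reflection, so $m_a=m_b$ and it is never anchored. This rules out all the centered differences. For $N\geq2$ the converse even fails on a nonempty open subset of $\tilde{\mathcal{O}}_{N,\eps}$, since $(m_a,m_b)=(-1,2)$ near $g(z)=z^2-z$.
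\end{remark}

\begin{remark}\rm
The operator $\Box_\eps^{[r,1-r]}$ is anchored if and only if $|r|\neq|1-r|$, that is $\Re r\neq1/2$. The excluded line is exactly the family selected in \cite[Proposition 5.1]{RS1} for its oscillatory solutions. It contains the symmetric difference and the truncated version of Cresson's operator, for which $r=(1-i)/2$. So, when $N=1$, these are precisely the operators for which the equations converge while the properties of Theorem \ref{main} fail.
\end{remark}

\begin{remark}\rm
We have obtained a chain of four classes of operators: the space $\tilde{\mathcal{O}}_{N,\eps}$ of \cite{RS1}, the anchored operators, those of Theorem \ref{uncond} with their reflections, and those of Theorem \ref{dirchar}. The centered differences and Remarks \ref{spurious} and \ref{three} show that the three inclusions are strict for $N\geq3$.
\end{remark}

\begin{thebibliography}{99}

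\bibitem{AB} P. Amodio, L. Brugnano, The conditioning of Toeplitz band matrices, Math. Comput. Modelling 23 (1996) 29--42.

\bibitem{BMWB} D. Beigel, M.S. Mommer, L. Wirsching, H.G. Bock, Approximation of weak adjoints by reverse automatic differentiation of BDF methods, arXiv:1109.3061.

\bibitem{Bey} W.-J. Beyn, The exact order of convergence for finite difference approximations to ordinary boundary value problems, Math. Comp. 33 (1979) 1213--1228.

\bibitem{BG} A. B\"ottcher, S.M. Grudsky, Spectral Properties of Banded Toeplitz Matrices, SIAM, 2005.

\bibitem{BCS} A. Braides, A. Causin, M. Solci, Discrete approximation of nonlocal-gradient energies, arXiv:2303.00842.

\bibitem{BT} L. Brugnano, D. Trigiante, Convergence and stability of boundary value methods for ordinary differential equations, J. Comput. Appl. Math. 66 (1996) 97--109.

\bibitem{Cre} J. Cresson, Non-differentiable variational principles, J. Math. Anal. Appl. 307 (2005) 48--64.

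\bibitem{Dah} G. Dahlquist, Convergence and stability in the numerical integration of ordinary differential equations, Math. Scand. 4 (1956) 33--53.

\bibitem{HLW} E. Hairer, C. Lubich, G. Wanner, Geometric Numerical Integration, 2nd edition, Springer, 2006.

\bibitem{Kre} H.-O. Kreiss, Difference approximations for boundary and eigenvalue problems for ordinary differential equations, Math. Comp. 26 (1972) 605--624.

\bibitem{MW} J.E. Marsden, M. West, Discrete mechanics and variational integrators, Acta Numer. 10 (2001) 357--514.

\bibitem{RS1} P. Ryckelynck, L. Smoch, Discrete calculus of variations for quadratic lagrangians, arXiv:1106.5349.

\bibitem{RS2} P. Ryckelynck, L. Smoch, Discrete calculus of variations for quadratic lagrangians. Convergence issues, arXiv:1106.5350.

\bibitem{RS3} P. Ryckelynck, L. Smoch, Quadratic choreographies, arXiv:1106.5351.

\end{thebibliography}

\end{document}
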